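# Eigenvalues of a non-symmetric matrix in the streaming model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyễn showed that the heavy eigenvalues of a *symmetric* $n\times n$ matrix can be estimated from a linear sketch of size $O((k\epsilon^{-2}+\log n)^2)$. The error is a relative error $\epsilon$ plus a term that depends on the rank-$k$ residual.

We remove the symmetry assumption. For normal matrices we obtain the same guarantee for the complex eigenvalues, with multiplicities, in the optimal space $O(k^2/\epsilon^2)$. For matrices whose eigenvectors have condition number $\kappa$, the space complexity is $\kappa^{\Theta(1)}k^2/\epsilon^2$. The same sketch applies to every square matrix. The error then has one more term, the departure from normality divided by $\log\kappa$ (in $\ell_1$) or by $\sqrt{\log\kappa}$ (in $\ell_2$), and both rates are optimal. The sketches are linear and are decoded in polynomial time.

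## 1 Introduction

Suppose a large matrix is presented as a stream of additive updates to its entries. Its top $k$ eigenvectors take $nk$ numbers to write down, while its top $k$ eigenvalues take only $k$. Muthukrishnan [Mut05] asked whether eigenvalues can be estimated in small space. Andoni and Nguyễn [AN13] answered this for symmetric matrices. In space $O((k\epsilon^{-2}+\log n)^2)$ they estimate the $k$ eigenvalues of largest modulus with error

$$\epsilon|\lambda_i|+\frac1k\sum_{j>k}|\lambda_j| .$$

For other matrices their method gives singular values. Often it is the eigenvalues that matter, as for directed graphs, Markov chains and linear dynamical systems. Two difficulties then arise. First, eigenvalues can be very sensitive to perturbations. Second, they lie in the plane, so there is no ordering, interlacing or min-max principle with which to control multiplicities.

In this paper we extend the theorem of [AN13] to all square matrices, and we determine how its cost grows as the matrix moves away from normality.

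### 1.1 Results

Let $A$ be a real $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n\in\mathbb C$ and singular values $s_1\ge\dots\ge s_n$. Write $\|\cdot\|_p$ for the Schatten norm and $S_p^{k+1}=(\sum_{j>k}s_j^p)^{1/p}$ for the residual. For $\kappa\ge1$ define

$$\nu_p(A,\kappa)=\min\big\{\|N\|_p:\ V^{-1}AV=D+N,\ \ \|V\|\,\|V^{-1}\|\le\kappa\big\},$$

where $V$ is complex, $D$ is diagonal and $N$ is strictly upper triangular. Thus $\nu_2(A,1)$ is Henrici's departure from normality [Hen62].

The quantity $\nu_p(A,\kappa)$ is zero if $A$ has an eigenvector matrix of condition number at most $\kappa$. In particular it is zero for symmetric and normal matrices, already at $\kappa=1$. For every matrix, the Schur form gives $\nu_1\le2\|A\|_1$ and $\nu_2\le\|A\|_F$. Below, $C$ is an absolute constant.

**Theorem 1.1 ($\ell_1$ heavy eigenvalues).** *Fix $\epsilon\in(0,1)$, $\kappa\ge1$ and integers $n,k\ge1$. There is a linear sketch using space $O(\kappa^{O(1)}k^2/\epsilon^2)$ with the following property. For every real $n\times n$ matrix $A$, with probability at least $9/10$, it yields numbers $\tilde\lambda_1,\dots,\tilde\lambda_n$ such that, for some ordering of the eigenvalues and all $i$,*

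$$|\lambda_i-\tilde\lambda_i|\le\epsilon|\lambda_i|+\frac{S_1^{k+1}}{k}+\frac{C\,\nu_1(A,\kappa)}{\log 2\kappa}.$$

**Theorem 1.2 ($\ell_2$ heavy eigenvalues).** *The same statement holds with the bound*

$$|\lambda_i-\tilde\lambda_i|\le\epsilon|\lambda_i|+\frac{S_2^{k+1}}{\sqrt k}+\frac{C\,\nu_2(A,\kappa)}{\sqrt{\log 2\kappa}}.$$

For symmetric $A$ and $\kappa=1$, Theorem 1.1 has the error bound of [AN13, Theorem 1.1], in space $O(k^2/\epsilon^2)$. In that case one may take real parts and sort both lists by value. This preserves the bound, because $\lambda\pm\epsilon|\lambda|$ is increasing in $\lambda$.

For error in terms of the whole Frobenius norm, we extend the theorem of Swartworth and Woodruff [SW23] in the same way.

**Theorem 1.3 (Frobenius error).** *In space $O(\kappa^{O(1)}k^2)$, the same statement holds with the bound*

$$|\lambda_i-\tilde\lambda_i|\le\frac{\|A\|_F}{\sqrt k}+\frac{C\,\nu_2(A,\kappa)}{\sqrt{\log 2\kappa}}.$$

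Take $k=q$, $\epsilon=1/q$ and $\kappa=2^q$ in Theorems 1.1 and 1.2. Then the eigenvalues of an *arbitrary* matrix are found to within $O(\|A\|_p/q^{1/p})$, for $p=1,2$, in space $2^{O(q)}$ independent of $n$. Our last theorem shows that these costs are necessary.

**Theorem 1.4 (lower bounds).** *Consider linear sketches with success probability $9/10$.*

*(a) Let $k\ge2$, $\kappa\ge1$, $\epsilon\le1/C$ and $n\ge C\kappa^2k/\epsilon^2$. Error $\epsilon|\lambda_i|$ on all matrices of rank at most $k$ with $\nu_p(A,\kappa)=0$ requires $\Omega(\kappa^2k^2/\epsilon^2)$ measurements.*

*(b) Let $p\in\{1,2\}$, $q\ge C$ and $n\ge2^q$. Estimating the spectral radius of every matrix to within $\|A\|_p/q^{1/p}$ requires $2^{\Omega(q)}$ measurements.*

So the dependence on $k$ and $\epsilon$ is optimal, a power of $\kappa$ is needed, and the logarithmic rates cannot be improved. We do not determine the exponent of $\kappa$: our bounds place it between 2 and 24.

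The estimates are output as a list of values with multiplicities. For any $\beta>0$, estimates with additional error $\beta$ can be computed with a number of arithmetic operations polynomial in $\kappa$, $k$, $1/\epsilon$, $\log n$ and $\log(2+\|A\|_F/\beta)$. The space in Theorems 1.1 and 1.2 includes the random seed. Theorem 1.3 uses a Gaussian matrix which, as in [SW23], is not counted.

### 1.2 Related work

**Sketching spectra.** After [AN13], the optimal size $\Theta(k^2)$ for error $\|A\|_F/\sqrt k$ was found in [SW23]. Sampling algorithms appear in [SW25, MWW26]. All these eigenvalue results assume symmetry, and we know of no earlier dimension-free sketch for the eigenvalues of general matrices.

Li and Woodruff [LW16] proved the $\Omega(k^2/\epsilon^2)$ bound for the operator norm that underlies Theorem 1.4(a). Li, Lin and Woodruff [LLW24] improved the residual estimator of [AN13]. We do not revisit that estimator or the bound of [AN13] for squared singular values.

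**Perturbation theory.** The spectra of two *normal* matrices can be matched to within a constant times their distance [BDM83]. This fails if only one of them is normal: a Hermitian matrix of norm 1 can be within $O(1/\log n)$ of a nilpotent one [Kah73]. Resolvent bounds in terms of departure from normality [Hen62, Ban04] control the Hausdorff distance between spectra, which ignores multiplicities. Lemma 3.2 is a version of such a bound for several singular values at once.

### 1.3 Techniques

The sketch is built from known tools. We take the two-sided low-rank approximation $\hat A$ of [CW09, TYUC17] and compress it to $G\hat AG^T$, as in [AN13]. The result is a small perturbation of $A$, up to a rotation. For symmetric input this would essentially finish the proof. In general, Kahan's example shows that closeness to $A$ does not justify returning the eigenvalues of the compressed matrix. Our main contribution is a different decoder.

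We count eigenvalues through the Laplacian of $\log|\det(A-z)|$, following Girko [Gir84]. We regularize only the *small* singular values of $A-z$. The resulting count has a local error: for any smoothed region, the error is bounded by a constant times the number of eigenvalues near its boundary.

We then use a flow computation to turn the approximate counts into nonnegative integers, and Hall's theorem to match these with the true spectrum. The passage from boundary discrepancy to a short matching is in the spirit of Laczkovich [Lac92]. Here the density of points may vary arbitrarily, so the decoder must also estimate it.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$. Logarithms are natural, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. A *sign matrix for dimension $d$* is a $t\times n$ matrix, $t\ge d$, whose entries are $4d$-wise independent and uniform in $\{\pm t^{-1/2}\}$. Its seed takes $O(d)$ words.

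**Fact 2.1.** *If $\Pi$ is such a matrix and $U$ has at most $d$ orthonormal columns, then $\mathbb E\|U^T\Pi^T\Pi U-I\|\lesssim\sqrt{d/t}$.*

*Proof.* For a unit vector $x$, Bernstein's inequality bounds the $L^{2d}$ norm of $|\Pi x|^2-1$ by $O(\sqrt{d/t})$. This moment depends only on $4d$-wise marginals. Sum the moments over a $1/4$-net of size $9^d$. ∎

Put $\|X\|_{(d)}^2=\|X\|^2+\|X\|_F^2/d$. The next lemma is a standard bound for sketched regression; compare [CNW16].

**Lemma 2.1.** *Let $d'\ge d$ and let $\Pi$ be a sign matrix for dimension $d'$ with $Cd'$ rows. Fix $B$, and fix $X$ of rank at most $d'$. With probability at least $0.98$,*

$$\|B-X(\Pi X)^+\Pi B\|_{(d)}\lesssim\min_Y\|B-XY\|_{(d)}.$$

*Proof.* Let $H=B-XY$ be optimal, and let $Q$ be an orthonormal basis for the range of $X$. With probability $0.99$ we have $s_{\min}(\Pi Q)\ge1/2$. The matrix on the left then equals $H-Q(\Pi Q)^+\Pi H$.

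Split the SVD of $H$ into consecutive groups $H_1,H_2,\dots$ of $d$ terms. Then $\|\Pi H\|^2\le\sum_j\|\Pi H_j\|^2$ and $\|H_{j+1}\|^2\le\|H_j\|_F^2/d$. Fact 2.1 gives $\mathbb E\|\Pi H\|^2\lesssim\|H\|_{(d)}^2$. Also $\mathbb E\|\Pi H\|_F^2=\|H\|_F^2$. Markov's inequality completes the proof. ∎

**Fact 2.2** ([LW16, Theorem 4]). *Let the matrix $G$ and the vectors $u,v$ have independent standard Gaussian entries. Under any linear map to $\mathbb R^m$ with $m\le c/a^4$, the images of $G$ and $G+a\,uv^T$ have total variation distance at most $1/10$. Here $c>0$ is absolute.*

## 3 Heavy hitters for complex eigenvalues

Throughout this section we assume $\epsilon\le10^{-5}$ and put

$$K=12\kappa^2,\qquad \nu=\min\Big\{\frac{\nu_1(A,\kappa)}{\log2\kappa},\ \frac{\nu_2(A,\kappa)}{\sqrt{\log2\kappa}}\Big\}.$$

We first reduce to a deterministic problem.

**Definition 3.1.** *A $t\times t$ matrix $M_0$ is an $(\epsilon,\rho)$-proxy for $A$ if $M=M_0\oplus0_{n-t}$ is orthogonally similar to $P(A+F)P$, where $P$ is symmetric and*

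$$\|P-I\|\le\frac{\epsilon}{100K^2},\qquad \|F\|\le\frac{\rho}{100K^2}.$$

**Lemma 3.1.** *A linear sketch using space $O(\kappa^{24}k^2/\epsilon^2)$ yields an $(\epsilon,S_2^{k+1}/\sqrt k)$-proxy with probability at least $0.94$.*

*Proof.* Let $d=\lceil CK^4k\rceil$ and $\eta=\epsilon/(100K^2)$. Take three independent sign matrices:

- $\Omega$, for dimension $d$, with $d_1=O(d)$ rows;
- $\Psi$, for dimension $d_1$, with $O(d_1)$ rows;
- $G$, for dimension $2d_1$, with $t=O(d_1/\eta^2)$ rows. If $t>n$, use $G=I$ instead.

Store $GA\Omega^T$, $\Psi A\Omega^T$ and $\Psi AG^T$. This takes space $O(d^2/\eta^2)$ and determines

$$M_0=G\hat AG^T,\qquad \hat A=A\Omega^T(\Psi A\Omega^T)^+\Psi A .$$

Apply Lemma 2.1 with $\Pi=\Omega$, $B=A^T$, and $X$ the top $d$ right singular vectors of $A$. It gives a matrix $Y$ with $\|A-A\Omega^TY\|_{(d)}\lesssim\|A-A_d\|_{(d)}$, where $A_d$ is the best rank-$d$ approximation. Apply it again with $\Pi=\Psi$, $B=A$ and $X=A\Omega^T$. Since $d\ge2k$,

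$$\|A-\hat A\|_{(d)}\lesssim\|A-A_d\|_{(d)}\lesssim S_2^{k+1}/\sqrt d. \tag{1}$$

So $F=\hat A-A$ is as small as required.

Let $U$ be an orthonormal basis for the span of the rows and columns of $\hat A$. With probability $0.98$, the polar decomposition $GU=OP_0$ has $\|P_0-I\|\le\eta$. Put $P=UP_0U^T+I-UU^T$ and $W=P_0U^T\hat AUP_0$. Then $M_0=OWO^T$ and $P\hat AP=UWU^T$, which proves the claim. ∎

### 3.1 Counting lemmas

In this subsection and the next, $M_0$ is an $(\epsilon,\rho)$-proxy for a known $\rho>0$ with $\rho\ge\nu$. We use only singular values of $M-z$, so we may assume $M=P(A+F)P$. Define two scales,

$$r(z)=\sqrt{\rho^2+\epsilon^2|z|^2},\qquad R(z)=r(z)/K .$$

Let $\operatorname{dist}_\rho$ be the path metric $|dz|/r(z)$ on $\mathbb C$, and let $\mathcal B(z,D)$ be its closed balls. Distances and neighborhoods refer to this metric.

The function $r$ is $\epsilon$-Lipschitz in the Euclidean metric. Hence

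$$\operatorname{dist}_\rho(z,z')\le D\quad\Longrightarrow\quad|z-z'|\le De^{\epsilon D}r(z). \tag{2}$$

Moreover, if either $\operatorname{dist}_\rho(z,z')$ or $|z-z'|/r(z)$ is at most 200, the two agree within 1%, and so do $r(z)$ and $r(z')$.

Let $\mu(U)$ be the number of eigenvalues of $A$ in a set $U$. The first lemma says that small singular values of $A-z$ must come from nearby eigenvalues.

**Lemma 3.2.** *For every $z$, with $r=r(z)$ and $R=R(z)$:*

*(a) $\sum_j\log_+\big(4R/s_j(A-z)\big)\le\sum_i\log_+\big(r/|\lambda_i-z|\big)$.*

*(b) The number of singular values of $A-z$ below $4R$ is at most $\#\{i:|\lambda_i-z|<r\}$.*

*Proof.* Choose $V$ attaining $\nu$. Then $T=V^{-1}(A-z)V$ is triangular, and its strictly upper part $N$ satisfies $\|N\|_1/r\le\log2\kappa$ or $\|N\|_F^2/r^2\le\log2\kappa$. Divide row $i$ of $T$ by $\max(r,|\lambda_i-z|)$ to obtain $T'$. Then

$$s_j(T)\ge r\,s_j(T'),\qquad|\det T'|=\prod_i\min(1,|\lambda_i-z|/r).$$

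For $1\le m\le n$, we claim that the $n-m$ largest singular values of $T'$ have product at most $(3\kappa)^m$. In the first case, $s_j(T')\le1+s_j(N)/r$, so the product is at most $2\kappa$. In the second case, $\|T'\|_F^2\le n+\log2\kappa$, and the inequality $s\le e^{(s^2-1)/2}$ bounds the product by $e^{m/2}\sqrt{2\kappa}$. This proves the claim.

Hence the $m$ smallest singular values of $T$ have product at least $(r/3\kappa)^m|\det T'|$. Now $s_j(A-z)\ge s_j(T)/\kappa$ and $r/3\kappa^2=4R$. Taking $m$ to be the number of singular values of $A-z$ below $4R$ gives (a).

For (b), replace each diagonal entry of $T$ of modulus less than $r$ by $r$. The case $m=1$ shows that the new matrix has all singular values at least $r/3\kappa$. It differs from $T$ by a matrix whose rank is the number of replaced entries. ∎

Let $f(x)=\log\big(x+(1-x)_+^4\big)$. This function is $C^3$ on $[0,\infty)$ and satisfies $0\le f(x)-\log x\le\log_+(1/x)$. For a square matrix $X$ and a test function $\psi$, define

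$$\Phi_X(z)=\sum_j\Big[f\Big(\frac{s_j(X-z)^2}{R(z)^2}\Big)+\log R(z)^2\Big],\qquad Z_X(\psi)=\frac1{4\pi}\int_{\mathbb C}\Phi_X\,\Delta\psi .$$

Integrals are with respect to Euclidean area. Call $\psi$ *tame* if it is real, $C^2$ and compactly supported, and $r|\nabla\psi|+r^2|\Delta\psi|\lesssim1$.

We have $\frac1{4\pi}\int\log|\lambda-z|^2\,\Delta\psi=\psi(\lambda)$. So Lemma 3.2(a) gives

$$Z_A(\psi)=\sum_i\psi(\lambda_i)+\int w\,\Delta\psi,\qquad 0\le w\le\sum_iw_i, \tag{3}$$

where $w_i(z)=\frac1{2\pi}\log_+\big(r(z)/|z-\lambda_i|\big)$. Each $w_i$ is supported in $\mathcal B(\lambda_i,2)$, and $\int w_i\le r(\lambda_i)^2/3$.

The decoder uses the quantity

$$Z(\psi)=Z_{M_0}(\psi)+(n-t)\psi(0).$$

To compare it with $Z_A$, put $P_\theta=I+\theta(P-I)$ and $A_\theta=P_\theta(A+\theta F)P_\theta$ for $\theta\in[0,1]$. This path runs from $A$ to $M$. We have

$$A_\theta-z=P_\theta\big(A-z+\theta F+z(I-P_\theta^{-2})\big)P_\theta .$$

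Definition 3.1 therefore implies

$$|s_j(A_\theta-z)-s_j(A-z)|\le\big(s_j(A-z)+R(z)\big)/10 .$$

Let $m(z)$ and $m'(z)$ count the singular values of $M-z$ below $2R(z)$ and $3R(z)$, respectively. With Lemma 3.2(b) we obtain

$$\#\{j:s_j(A_\theta-z)\le R(z)\}\le m(z)\le m'(z)\le\mu(\mathcal B(z,2)). \tag{4}$$

The next lemma is the key step. Its bound involves neither $n$ nor $\|A\|$.

**Lemma 3.3.** *Let $\psi$ be tame and let $U$ be the $1$-neighborhood of the support of $\nabla\psi$. Then*

$$|Z(\psi)-Z_A(\psi)|\lesssim\int_U m/r^2 .$$

*Proof.* Write $X=A_\theta-z$ and $\dot X=\partial_\theta A_\theta$. Note that $\dot X$ does not depend on $z$. We have $\partial_\theta\Phi_{A_\theta}=2\operatorname{Re}h$, where

$$h=R^{-2}\operatorname{tr}\big(f'(X^*X/R^2)\,X^*\dot X\big).$$

Since $\Delta=4\partial_z\partial_{\bar z}$, integration by parts gives

$$|\partial_\theta Z_{A_\theta}(\psi)|\lesssim\int|\partial_{\bar z}h|\,|\nabla\psi|. \tag{5}$$

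Take an SVD $X=\sum_is_iu_iv_i^*$, and put $\xi_i=s_i^2/R^2$ and $\varphi(x)=xf'(x)$. Let $\varphi[x,y]$ be the divided difference, equal to $\varphi'(x)$ when $x=y$. We claim that

$$\partial_{\bar z}h=-\frac1{R^2}\sum_{i,j}\varphi[\xi_i,\xi_j]\,(u_i^*\dot Xv_j)(v_j^*u_i)-\frac{\partial_{\bar z}\log R^2}{R^2}\sum_i\varphi'(\xi_i)\,s_i\,u_i^*\dot Xv_i. \tag{6}$$

To see this, first replace $f$ by $x^p$, so that $\varphi=px^p$. We have $\partial_{\bar z}X=0$ and $\partial_{\bar z}X^*=-I$. Differentiating the $p$ factors $X^*$ gives

$$-pR^{-2p}\sum_{l=0}^{p-1}\operatorname{tr}\big((X^*X)^l(XX^*)^{p-1-l}\dot X\big),$$

which is the first term of (6). Differentiating $R^{-2p}$ gives the second. The formula extends to our $f$ by polynomial approximation in $C^2$ on compact intervals.

The function $\varphi$ is bounded, Lipschitz, and *equal to $1$ on $[1,\infty)$*. Thus $\varphi[\xi_i,\xi_j]$ vanishes unless $i$ or $j$ is one of the at most $m(z)$ indices with singular value below $R$. Also $|\varphi[\xi_i,\xi_j]|\lesssim1/\max(1,\xi_i,\xi_j)$. In particular,

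$$|\varphi[\xi_i,\xi_j]|\lesssim1,\qquad(s_i+s_j)\,|\varphi[\xi_i,\xi_j]|\lesssim R .$$

Put $E=(P-I)P_\theta^{-1}$ and $F'=2zE+P_\theta FP_\theta$. Then $\dot X=EX+XE+F'$, with $\|E\|\le1/K^2$ and $\|F'\|\le r/K^2$. Consequently

$$u_i^*\dot Xv_j=s_j\,u_i^*Eu_j+s_i\,v_i^*Ev_j+u_i^*F'v_j .$$

For any matrices $H,H'$, Cauchy–Schwarz bounds the sum of $|H_{ij}||H'_{ij}|$ over the union of $m$ rows and $m$ columns by $2m\|H\|\|H'\|$. The matrix $(v_j^*u_i)$ is unitary. So the first term of (6) is at most a constant times

$$m\Big(\frac{\|E\|}{R}+\frac{\|F'\|}{R^2}\Big)\lesssim\frac mr .$$

In the second term only indices with $s_i<R$ contribute, and $|\nabla\log R|\le1/r$. That term is $\lesssim(m/r)(\|E\|+\|F'\|/R)\lesssim m/r$. Integrating (5) over $\theta$ proves the lemma with $Z_M$ in place of $Z$.

Finally, $Z_M(\psi)-Z(\psi)=(n-t)\int w_0\,\Delta\psi$, where $0\le w_0\le\frac1{2\pi}\log_+(R(z)/|z|)$. This is zero unless the support of $\nabla\psi$ meets the disk $\{|z|<R(z)\}$. In that case $U$ contains the disk. On the disk $m\ge n-t$, and $\int w_0$ is at most a constant times its area. So this difference obeys the same bound. ∎

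By (4), $m$ is at most the sum of the indicators of the balls $\mathcal B(\lambda_i,2)$. Combining Lemma 3.3 with (3), we obtain for every tame $\psi$

$$\Big|Z(\psi)-\sum_i\psi(\lambda_i)\Big|\lesssim\#\{i:\psi\text{ is not constant on }\mathcal B(\lambda_i,4)\}. \tag{7}$$

We also need a two-sided estimate of the local density of eigenvalues.

**Lemma 3.4.** *For each $c\in\mathbb C$ the decoder can compute an integer $\ell(c)\ge0$ with*

$$\mu(\mathcal B(c,1))\lesssim\ell(c)\le\mu(\mathcal B(c,25)).$$

*Proof.* Let $\chi(z)=(1-|y|^2)_+^4$, where $y=(z-c)/(20r(c))$. Then

$$\Delta\chi=\frac{(1-|y|^2)_+^2\,(4|y|^2-1)}{25\,r(c)^2}.$$

This is negative only for $|y|<1/2$. By (3),

$$Z_A(\chi)\ge\sum_i\Big(\chi(\lambda_i)-\int w_i\,(-\Delta\chi)_+\Big).$$

The integral vanishes unless $|\lambda_i-c|\le12r(c)$. For such an eigenvalue it is at most $1/50$, whereas $\chi(\lambda_i)\ge0.64^4>0.16$. Thus $Z_A(\chi)\ge\mu(\mathcal B(c,1))/10$. By (3) again, $Z_A(\chi)\lesssim\mu(\mathcal B(c,25))$.

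Let $m^*$ be the maximum of $m'$ over a square grid of Euclidean spacing $R(c)/2$ in $\mathcal B(c,23)$. Singular values of $M-z$ are 1-Lipschitz in $z$, so $m\le m^*$ on $\mathcal B(c,22)$. Lemma 3.3 gives $|Z(\chi)-Z_A(\chi)|\le C_0m^*$ for a constant $C_0$. By (4), $m^*\le\mu(\mathcal B(c,25))$. Hence $b=Z(\chi)+C_0m^*$ satisfies

$$\mu(\mathcal B(c,1))/10\le b\le C_1\,\mu(\mathcal B(c,25))$$

for a constant $C_1$. Compute $\tilde b\in[b-1/20,\,b]$ and return $\ell(c)=\lceil\tilde b_+/C_1\rceil$. ∎

### 3.2 From counts to a matching

For a vertex set $E$ in a graph, let $\partial E$ be the set of endpoints of the edges leaving $E$. For a vector $x$ on the vertices, write $x(E)=\sum_{c\in E}x_c$.

**Lemma 3.5.** *Let $x,y,\ell$ be nonnegative integer vectors on the vertices of a graph. Suppose that $x,y\ge\ell$ and that $|x(E)-y(E)|\le L\,\ell(\partial E)$ for all $E$, where $L\ge1$ is an integer. Then the multisets $x$ and $y$ can be matched so that each pair is within graph distance $J=2L+1$.*

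*Proof.* The totals agree, since the whole vertex set has empty boundary. Fix $E$, and let $E_j$ be its $j$-neighborhood. For $j\ge1$ we have $\partial E_j\subseteq E_{j+1}\setminus E_{j-1}$. So some $j\in\{1,\dots,2L\}$ satisfies $\ell(\partial E_j)\le\ell(E_J\setminus E)/L$. For this $j$,

$$\begin{aligned}y(E_J)-x(E)&=y(E_J\setminus E_j)+x(E_j\setminus E)+\big(y(E_j)-x(E_j)\big)\\&\ge\ell(E_J\setminus E)-L\,\ell(\partial E_j)\ge0 .\end{aligned}$$

This is Hall's condition. ∎

**Lemma 3.6.** *Given $M_0$, $\rho$ and a bound $\rho_0\ge\|A\|$, one can compute a multiset that can be matched to the eigenvalues of $A$ within $\operatorname{dist}_\rho\le D_*$. Here $D_*$ is an absolute constant. The time is polynomial in $t$, $K$, $1/\epsilon$, $\log n$ and $\log(2+\rho_0/\rho)$.*

*Proof.* **Centers.** Cover the disk $|z|\le\rho_0$ by unit balls around the points of a net that has $O(1)$ points in every unit ball. A polar grid with $O(\epsilon^{-2}\log(2+\rho_0/\rho))$ points will do. Scan the net points with $\ell(c)\ge1$ in order of decreasing $\ell$. Keep a point as a *center* if it is at distance more than 50 from all earlier centers.

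For the analysis, assign the eigenvalues to centers as follows. The balls $\mathcal B(c,25)$ around the centers are disjoint. By Lemma 3.4 we can give each center $c$ exactly $\ell(c)$ eigenvalues from its own ball. Every remaining eigenvalue is within distance 1 of a net point $c'$, and $\ell(c')\ge1$. Assign it to a center $c$ within distance 50 of $c'$ that has $\ell(c)\ge\ell(c')$.

Let $x_c$ be the number of eigenvalues assigned to $c$. Each of them is within distance 51 of $c$. Only $O(1)$ net points feed a given center, so

$$\ell(c)\le x_c\lesssim\ell(c).$$

Join two centers by an edge if their distance is at most 130. The centers are separated, so this graph has bounded degree.

**Approximate counts.** Fix a $C^3$ piecewise polynomial cutoff $g$ with values in $[0,1]$, equal to 1 on $[0,60]$ and to 0 on $[70,\infty)$. Order the centers and put

$$g_c(z)=g\big(|z-c|/r(c)\big),\qquad\psi_c=g_c\prod_{c'<c}(1-g_{c'}),\qquad a_c=Z(\psi_c).$$

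For every set $E$ of centers, $\psi_E=\sum_{c\in E}\psi_c$ is tame and takes values in $[0,1]$. On $\mathcal B(c,55)$ the functions $\psi_{c'}$ sum to 1, and only $c$ and its neighbors contribute. So if $\lambda_i$ is assigned to a center $c\notin\partial E$, then $\psi_E$ equals the constant $\mathbf 1_E(c)$ on $\mathcal B(\lambda_i,4)$. By (7),

$$|a(E)-x(E)|\lesssim x(\partial E)\lesssim\ell(\partial E). \tag{8}$$

**Rounding.** Compute the $a_c$ with total absolute error at most $1/4$. Choose a rooted spanning tree in each component. Define an integer vector $\hat a$ by rounding the computed sum over each rooted subtree to the nearest integer.

By (8), $\hat a(E)=x(E)$ when $E$ is a union of components. For any other $E$, the difference $|\hat a(E)-a(E)|$ is at most $1/2$ plus half the number of edges leaving $E$.

Give each edge $cc'$ the capacity $C_2(\ell(c)+\ell(c'))$, where $C_2$ is a large integer constant. Since $\ell\ge1$ on the centers, $|\hat a(E)-x(E)|$ is at most the capacity of the cut $E$, for every $E$. By max-flow min-cut, some integer flow within these capacities turns $\hat a$ into $x$.

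**Output.** The decoder finds an integer flow within the capacities that turns $\hat a$ into *some* vector $y\ge\ell$. This is a standard flow problem, and it is feasible because $x\ge\ell$. The output is each center $c$ with multiplicity $y_c$.

For every $E$, $|x(E)-y(E)|$ is at most twice the capacity of the cut. By the degree bound, this is $O(\ell(\partial E))$. Lemma 3.5 now gives the matching, with $D_*=51+130J$.

**Running time.** It remains to evaluate $Z_{M_0}(\psi)$ for $\psi=\chi$ and $\psi=\psi_c$. Since $\int\Delta\psi=0$, we may subtract the constant $\Phi_{M_0}(c)$ from $\Phi_{M_0}$. We have $|\nabla\Phi_{M_0}|\lesssim t/R$. In the variable $(z-c)/r(c)$, the integrand therefore has bounded support and Lipschitz constant $O(tK)$. A Riemann sum of polynomial size gives the inverse polynomial accuracy used above. ∎

### 3.3 $\ell_1$ and $\ell_2$ heavy hitters

The decoder knows neither the residual nor $\nu$. It tries successively smaller scales and checks them for consistency, as in Lepski's method of adaptive estimation.

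*Proof of Theorems 1.1 and 1.2.* Use the sketch of Lemma 3.1. With $O(1)$ further counters [AMS99], obtain $\rho_0\in[2\|A\|_F,4\|A\|_F]$ with probability $0.98$. Assume that both steps succeed and that $A\ne0$. Put

$$\rho_*=\max\{S_2^{k+1}/\sqrt k,\ \nu\}\le\rho_0 .$$

Lemma 3.6 applies to every positive $\rho\ge\rho_*$.

Run it with $\rho_j=2^{-j}\rho_0$ for $j=0,1,\dots$. Accept round $j$ if it produces $n$ values that, for every $i<j$, can be matched to the output of round $i$ within $\operatorname{dist}_{\rho_i}\le2D_*$. Each such test is a flow computation. At the first rejection, return the last accepted output.

For $i<j$ we have $\operatorname{dist}_{\rho_i}\le\operatorname{dist}_{\rho_j}$. So every round with $\rho_j\ge\rho_*$ is accepted. Any later accepted output can be matched to the spectrum within $\operatorname{dist}_{\rho_i}\le3D_*$, where $i$ is the last round with $\rho_i\ge\rho_*$. By (2), the output of an accepted round $j$ satisfies

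$$|\lambda-\tilde\lambda|\lesssim\epsilon|\lambda|+\max(\rho_*,\rho_j)$$

for all matched pairs.

If round $j+1$ is rejected, then $\rho_j<2\rho_*$. If no round is rejected, take a limit point of the outputs. In both cases the error is $O(\epsilon|\lambda|+\rho_*)$. Stopping once $\rho_j$ is a small multiple of $\beta$ adds at most $\beta$ to the error and gives the stated running time.

Changing $\epsilon$ and $k$ by constant factors proves Theorem 1.2. For Theorem 1.1, replace $k$ by $2k$ as well, and note that

$$(S_2^{2k+1})^2\le s_{2k+1}\,S_1^{k+1}\le(S_1^{k+1})^2/k .\qquad∎$$

### 3.4 Frobenius error

*Proof of Theorem 1.3.* In Lemma 3.1, let $G$ have only $t=2d_1$ rows, with independent $N(0,1/t)$ entries. The sketch has size $O(d^2)$. By (1), $\|A-\hat A\|\lesssim\|A\|_F/\sqrt d$ and $\|\hat A\|_F\lesssim\|A\|_F$.

Form $U$ by applying Gram–Schmidt to the singular vectors $u_1,v_1,u_2,v_2,\dots$ of $\hat A$, skipping dependent vectors. Put $H=U^T\hat AU$, and take the QR decomposition $GU=OT$. Then $M_0=O\,THT^T\,O^T$.

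By the Bartlett decomposition, the entries of $T$ above the diagonal are independent $N(0,1/t)$ variables, and $tT_{ii}^2\sim\chi^2_{t-i+1}$. So the first $j$ columns of $T-I$, which have only $j$ nonzero rows, have expected squared operator norm $O(j/t)$.

Split the SVD of $H$ into groups $H_l$ with indices in $[2^{l-1},2^l)$. The range of $H_l$ lies in the first $2^{l+1}$ coordinates. Therefore

$$\mathbb E\|(T-I)H\|^2\le\sum_l\mathbb E\|(T-I)H_l\|^2\lesssim\sum_l\frac{2^l}{t}\,s_{2^{l-1}}(H)^2\lesssim\frac{\|\hat A\|_F^2}{t}.$$

The same bound holds for $H^T$, and $\mathbb E\|T\|\lesssim1$. So with probability $0.98$ we have $\|THT^T-H\|\lesssim\|A\|_F/\sqrt d$.

Thus $M_0$ is an $(\epsilon,\|A\|_F/\sqrt k)$-proxy with $P=I$, for every $\epsilon$. Decode as in Section 3.3 with $\epsilon=10^{-5}/\sqrt k$, and change $k$ by a constant factor. ∎

## 4 Lower bounds

We now prove Theorem 1.4. Both parts use a non-normal matrix to magnify a small change in a norm.

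*Proof of (a).* Let $d=\lfloor k/2\rfloor$ and $h=\max(1,c_1\kappa)$, where $c_1>0$ is a small constant. For an $N\times d$ matrix $B$ with $N\ge d$, put

$$A(B)=\begin{pmatrix}0&\sqrt h\,B^T&\sqrt{h-1}\,I_d\\ \sqrt h\,B&0&0\\-\sqrt{h-1}\,I_d&0&0\end{pmatrix}.$$

This matrix has rank at most $2d\le k$ and is an affine function of $B$. By the SVD of $B$, it is orthogonally similar to the direct sum of a zero matrix and $3\times3$ blocks, one for each singular value $s$ of $B$. The block for $s$ has eigenvalues

$$0,\qquad\pm\sqrt{1+h(s^2-1)} .$$

Suppose $h\|B^TB-I\|\le1/2$. Then each block has norm $O(\sqrt h)$ and eigenvalue gaps at least $1/\sqrt2$. Its spectral projectors are quadratic polynomials in the block, so they have norm $O(h)$. The matrix of unit eigenvectors therefore has condition number $O(h)$. If $h>1$, this is at most $\kappa$ by the choice of $c_1$. If $h=1$, then $A(B)$ is symmetric. In both cases $\nu_p(A(B),\kappa)=0$.

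For small $\gamma>0$ let $N=\lceil d/\gamma^2\rceil$ and $a^2=b\gamma/d$, where $b$ is a constant. With $G,u,v$ as in Fact 2.2, consider

$$B_0=G/\sqrt N,\qquad B_1=(G+a\,uv^T)/\sqrt N .$$

The standard bounds on the singular values of a Gaussian matrix give $\|B_0^TB_0-I\|\le C_3\gamma$ with probability $0.99$.

Given $v$, the matrix $B_1$ is distributed as $B_0(I+a^2vv^T)^{1/2}$. With probability $0.99$, $|v|^2/d$ lies between two positive absolute constants. So for $b$ large enough, with probability $0.98$,

$$\|B_1\|^2\ge1+3C_3\gamma,\qquad\|B_1^TB_1-I\|\lesssim\gamma .$$

Choose $\gamma=10\epsilon/(C_3h)$. For small $\epsilon$, on these events both $A(B_0)$ and $A(B_1)$ satisfy the promise. Their spectral radii are at most $\sqrt{1+10\epsilon}$ and at least $\sqrt{1+30\epsilon}$, respectively. Relative error $\epsilon$ distinguishes them, with success probability at least $0.88$ in each case.

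By Fact 2.2, the number of measurements exceeds $c/a^4=\Omega(\kappa^2k^2/\epsilon^2)$. The dimension used is $N+2d=O(\kappa^2k/\epsilon^2)$, and we pad with zeros. ∎

*Proof of (b).* Let $L=\lfloor q/200\rfloor$ and $N=2^L$. Extend $\mathbb R^N$ by orthonormal vectors $e_1,\dots,e_L$. For $u\in\mathbb R^N$ and $\theta\in[0,2]$, define $A=A(u,\theta)$ by

$$Ae_i=e_{i+1}\ \ (i\le L-2),\qquad Ae_{L-1}=u+e_L,\qquad Ae_L=-\theta e_1,$$

and $Ax=\langle u,x\rangle e_1$ for $x\in\mathbb R^N$.

The range of $A$ lies in the span of $e_1,\dots,e_{L-1},u+e_L$. There $A$ is a weighted cycle whose weights have product $|u|^2-\theta$. So its spectral radius is $\big||u|^2-\theta\big|^{1/L}$.

If $|u|^2\le2$, then $\|A\|_p^p\le L+7\le q/100$, and the permitted error is at most $1/10$. The sketch therefore distinguishes radius at most $1/4$ from radius at least $1/2$. That is, it distinguishes

$$\big||u|^2-\theta\big|\le4^{-L}\qquad\text{from}\qquad\big||u|^2-\theta\big|\ge2^{-L}.$$

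Suppose the sketch has $m$ measurements. By linearity, $\theta$ can be chosen after $u$ has been sketched. With $O(L)$ independent copies, the majority answer is correct for all $\theta\in4^{-L}\mathbb Z\cap[0,2]$ at once, with probability $0.9$. Thus $O(mL)$ linear measurements of $u$ determine $|u|^2$ to within $2^{-L}$.

Now let $u\sim N(0,I_N/N)$, so that $|u|^2\le2$ with probability $1-o(1)$. Suppose there are at most $N/2$ measurements. The component of $u$ in their kernel is independent of them, and its squared norm has density $O(\sqrt N)$. Any estimator then succeeds with probability $O(2^{-L}\sqrt N)=O(2^{-L/2})$, a contradiction. Hence $m=\Omega(2^L/L)=2^{\Omega(q)}$. ∎
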